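# Pricing a Monotone Manhattan Bus Line: Tight Bounds under ETH and SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A company charges a fare proportional to the distance traveled on a network in the plane, and its customers take cheapest routes. Cardinal, Labbé, Langerman and Palop found the most profitable fare in near-linear time per customer for a staircase under the Manhattan distance. We show that the problem becomes much harder when the steps may go both up and down. Consider such a line with $k$ edges, one customer, and either the Manhattan or the Euclidean distance. Under the Exponential Time Hypothesis (ETH), deciding whether a given profit is achievable cannot be done in $k^{o(\log k)}$ time. Under its strong form (SETH), no $(1-\varepsilon)$-approximation runs in time $\varepsilon^{-\gamma}$ times a polynomial in the input length, for any $\gamma<1$. For the Manhattan distance, simple algorithms match both bounds on all rectilinear networks.

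## 1 Introduction

A bus company has a single number to choose: the price of a mile. When that price goes up, passengers rearrange their trips and walk a little more. The company can estimate its best price by trying many values and computing the passengers' routes for each one. We ask whether the geometry of the network allows anything substantially better.

We use the *proportional pricing* model of Cardinal, Labbé, Langerman and Palop [3]. The network $\mathcal N$ is a compact set in the plane, and the company picks a factor $R\in[0,1]$. A unit of length costs $R$ inside $\mathcal N$ and $1$ outside. Each of $n$ customers follows a cheapest polygonal path from $s_i$ to $t_i$, and ties are resolved in favor of the company. We write $J(R)$ for their total cost. The profit $B(R)$ is $R$ times the total length ridden.

The cost of a fixed path is affine in $R$, and its slope is the length ridden. Hence $J$ is concave and nondecreasing, and for $R>0$

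$$B(R)\le R\,J'_-(R),\tag{1}$$

where $J'_-$ is the left derivative. All coordinates are rational, and we count bit operations.

For the $L_1$ distance, the algorithms of [3] price a staircase of complexity $k$ with $O(nk\log n\log k)$ arithmetic operations, and an orthoconvex polygon with $O(nk\log n\log^3k)$. This leaves the question of general networks. On graphs, pricing with independent tolls is NP-hard [12]. With one proportional toll, Castelli, Labbé and Violin [5] gave a pseudo-polynomial algorithm.

We determine the complexity for rectilinear networks under the $L_1$ distance, assuming two standard hypotheses [9]. ETH says that 3-SAT with $\nu$ variables has no $2^{o(\nu)}$ algorithm. SETH says that there is no $\gamma<1$ such that SAT can be solved in $O(2^{\gamma\nu})$ time for every fixed clause width.

Our hard instances are *skylines*: rectilinear paths whose horizontal edges all point to the right. A skyline is a staircase whose vertical steps may have either sign. We turn any Boolean formula $\psi$ with $\nu$ variables into a skyline with $|\psi|^{O(1)}2^{O(\sqrt\nu)}$ edges and one customer, whose optimal profit reveals whether $\psi$ is satisfiable. The reduction works for both $L_1$ and $L_2$. It yields the two lower bounds in the abstract. It also shows that the graph problem of [5] has no polynomial algorithm under ETH.

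The closest earlier work counts the breakpoints of parametric shortest paths. In a graph with $v$ vertices there are at most $v^{O(\log v)}$ of them, by Gusfield [7]. Carstensen [4] and Mulmuley and Shah [11] gave matching examples, and Gajjar and Radhakrishnan [6] made the examples planar. Such counts only limit algorithms that list all breakpoints. For pricing we must also control the size of every change of slope. The profit is a sawtooth function, and one oversized tooth can hide all the others. We construct an unbroken row of almost equal teeth, and then blunt those that do not encode a satisfying assignment.

Several ideas are borrowed. The recursion of Section 3, in which an integer carried along the path is multiplied by digits of the parameter, follows [11]. Convex step costs are used for planarity in [6]. Computing with a register of unknown content goes back to Ben-Or and Cleve [1], and placing candidate solutions near a parabola to prove hardness appears in Matsui [10].

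Section 2 gives the upper bounds, which use known methods. Section 3 encodes a full range of consecutive integers by short walks. Section 4 uses these walks to evaluate a formula. Section 5 builds the skyline and proves the lower bounds.

## 2 Manhattan Streets

In this section $\mathcal N$ is a union of $k$ axis-parallel segments and rectangles, and the distance is $L_1$.

For a customer $i$, draw the horizontal and vertical lines through $s_i$, $t_i$ and the vertices of $\mathcal N$. By the usual sliding argument [8], for every $R$ some cheapest path follows this grid. Indeed, the cost varies affinely while a piece of the path slides between two grid lines, and it can only drop on arrival because $\mathcal N$ is closed. Thus $J$ is piecewise linear, equality holds in (1), and $B(R)$ can be evaluated in polynomial time.

**Lemma 1 (after Gusfield [7])** *The cost function of one customer has $k^{O(\log k)}$ linear pieces, and they can be listed with $k^{O(\log k)}$ arithmetic operations.*

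**Proof.** The grid has $v=O(k^2)$ vertices. Let $J^h_{ab}(R)$ be the least cost of going from $a$ to $b$ along at most $h$ edges. Then $J^{2h}_{ab}=\min_c(J^h_{ac}+J^h_{cb})$. These functions are lower envelopes of lines, and doubling $h$ multiplies the number of lines by at most $2v$. We need $\lceil\log_2v\rceil$ doublings. □

**Theorem 2** *For the $L_1$ distance and a union of $k$ axis-parallel segments and rectangles, an optimal factor can be found in time $k^{O(\log k)}$ times a polynomial in the input length. A factor earning a fraction $1-\varepsilon$ of the optimum can be found in time $\varepsilon^{-1}$ times a polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof.** Some optimal factor is $1$ or a positive breakpoint of $J$, so Lemma 1 gives the first claim.

For the second we try a grid of prices, as in [2]. Scale the coordinates to integers. The breakpoints are then fractions whose denominators are at most a number $\Lambda$ of polynomial length, so some optimal factor is at least $1/\Lambda$. Evaluate $B$ at the $O(\varepsilon^{-1}\log \Lambda)$ numbers in $[1/(2\Lambda),1]$ that have $\lceil\log_2(1/\varepsilon)\rceil+1$ significant bits. Rounding the optimal factor down to such a number loses at most a fraction $\varepsilon$ of it, and does not shorten any ride. □

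## 3 Odometers

We now describe short integer sequences that read a number digit by digit and compute its square.

Fix $D\ge3$ such that $D+1$ is a power of two. From here on, hidden constants depend only on $D$. Let $K$ be a power of two that is large enough in terms of $D$. For $m\ge1$, define

$$U_j=(D+1)^{m+1-j},\qquad g_m=K,\qquad g_{j-1}=KU_jg_j,\qquad 2^N=g_0 .$$

Note that $g_jU_0\le2^N$ for $j\ge1$. Every integer in $[0,2^N)$ has a unique expression

$$o+\sum_{j=1}^m g_jx_j,\qquad 0\le x_j<U_j ,\tag{2}$$

where the *offset* $o$ uses only the $m+1$ blocks of $\log_2K$ bits that the *digits* $x_j$ leave free. The digits have $\Theta(m^2)$ bits in total, but there are only $K^{m+1}=2^{O(m)}$ offsets. We can therefore afford one copy of the construction for each offset, so that no integer is missed. This is why $K$ must not grow with $m$.

A *walk of level $0$* is a single integer in $[0,U_0]$. A *walk of level $j$* is a concatenation of $2D+1$ walks $p_0,\dots,p_{2D}$ of level $j-1$ that satisfies two conditions. Let $u_i$ and $e_i$ be the first and last entries of $p_i$. First, $u_0$ and $e_{2D}$ lie in $[0,U_j]$. Second, the *jumps*

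$$d_i=u_i-e_{i-1}\quad(1\le i\le D),\qquad d_i=e_{i-1}-u_i\quad(D<i\le2D)$$

lie in $[0,U_j)$. So the walk jumps up $D$ times and then down $D$ times.

Every walk of level $0$ is *honest* and has no digits. A walk of level $j$ is honest, with digits $x_1,\dots,x_j$, if all the $p_i$ are honest with digits $x_1,\dots,x_{j-1}$ and all the $d_i$ equal $x_j$. Since $U_{j-1}=(D+1)U_j$, there is exactly one honest walk for each first entry in $[0,U_j]$ and each choice of digits. It ends where it starts.

We attach three numbers $X,Y,Z$ to each walk. They are zero at level $0$. At level $j$, write $g=g_j$, let $X_i,Y_i,Z_i$ be the numbers of $p_i$, and let $\bar X,\bar Y$ be the averages over $i$. Put

$$\begin{aligned}
X&=\bar X+g\theta,\qquad\text{where }\theta=\frac{2u_D-u_0-u_{2D}}{2D},\\
Y&=\bar Y+\frac gD\,(2Z_D-Z_0-Z_{2D})+\frac{g^2}{2D}\sum_{i=1}^{2D}d_i^2,\\
Z&=Z_0+g\,e_0d_1 .
\end{aligned}$$

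Finally, let $P=Y-X^2$.

**Lemma 3** *Consider a walk of level $j$ with first entry $u$ and last entry $e$.*

*(a) If it is honest, then $X=\sum_{i\le j}g_ix_i$, $P=0$ and $Z=uX$.*

*(b) Otherwise $P\ge g_j^2/(4D)$ and $|Z-uX|\le4DU_jP/g_j$.*

*(c) In both cases $X\ge g_j|e-u|/(2D)\ge0$.*

**Proof.** We use induction on $j$, level $0$ being trivial. Write $U=U_j$ and $G=g_{j-1}=KUg$. The hidden constants in this proof do not depend on $K$. Let $E_i=Z_i-u_i\bar X$, and let $T=\bar Y-\bar X^2$. Then $T$ is the average of the nonnegative numbers $P_i+(X_i-\bar X)^2$. Expanding the definitions gives

$$P=T+\frac gD(2E_D-E_0-E_{2D})+g^2\Big(\frac1{2D}\sum_i d_i^2-\theta^2\Big),\tag{3}$$

$$Z-uX=E_0+g(e_0d_1-u\theta).\tag{4}$$

*Case 1: all the $p_i$ are honest and have the same digits.* Then $T=0$, all $E_i$ vanish, and $\theta$ is the mean of the jumps. By (3), $P$ is $g^2$ times their variance. By (4), $Z-uX=gu(d_1-\theta)$. If the jumps are equal, this proves (a). Otherwise let $r\ge1$ be the difference between the largest and the smallest. Then $P\ge g^2r^2/(4D)$ and $|Z-uX|\le gUr$, which proves (b).

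*Case 2: all other walks.* Either some $P_i$ is at least $G^2/(4D)$, or two of the $X_i$ are distinct multiples of $G$. In both situations $T=\Omega(G^2)$. Therefore

$$|X_i-\bar X|=O(\sqrt T)=O(T/G),\qquad g^2U^2=O(T/K^2).$$

The numbers $u_i$, $e_i$ and $|\theta|$ are $O(U)$. By induction,

$$|E_i|\le|Z_i-u_iX_i|+u_i|X_i-\bar X|=O(UT/G)=O\big(T/(Kg)\big).$$

Now (3) gives $P\ge T-O(T/K)$, and (4) gives $|Z-uX|=O(T/(Kg))$. For large $K$ we obtain $P\ge T/2=\Omega(K^2g^2)$, and (b) follows.

For (c), let $S=\sum_i|e_i-u_i|$. Telescoping gives $2D\theta\ge\sum_id_i-S$. By induction $\bar X\ge GS/(2D(2D+1))\ge gS/D$. Hence

$$X\ge \frac{g}{2D}\Big(\sum_id_i+S\Big)\ge\frac{g\,|e-u|}{2D}.\qquad\square$$

A function of a walk is *separable* if it is a sum of terms that each depend on the entry at one position.

**Lemma 4** *At level $m$, the function $X$ is separable, and $Y$ is a separable function plus a nonnegative combination of squared differences of consecutive entries. These expressions have $2^{O(m)}$ terms, of magnitude at most $2^N$ for $X$ and at most $4^N$ for $Y$.*

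**Proof.** The claim for $X$ follows from its definition. We show by induction that, at level $j$, the function $Y+\tau Z$ has the required form whenever $|\tau|\le g_j/D$.

Each $p_i$ contributes $(Y_i+\tau_iZ_i)/(2D+1)$, where $|\tau_i|\le2(2D+1)g_j/D\le g_{j-1}/D$. The remaining terms are the squared jumps and

$$\tau g_je_0d_1=\tfrac12\tau g_j\,(u_1^2-e_0^2-d_1^2).$$

The total coefficient of $d_1^2$ is $g_j^2/(2D)-\tau g_j/2\ge0$. The magnitudes follow from $g_jU_0\le2^N$. □

Squares would suffice for the bound under ETH. For the bound under SETH we also need to evaluate polynomials of higher degree.

Let $\varphi(u,x)$ be a polynomial of total degree at most $D$. By Vandermonde's determinant, the powers $(u+id)^a$ with $0\le i\le a$ are a basis of the forms of degree $a$ in $u$ and $d$. Treat $x$ as a parameter, and rewrite each monomial in $u,d$ of $\varphi(u,x+g_jd)$ in this basis. We obtain

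$$\varphi(u,x+g_jd)=\sum_{i=0}^D\varphi_i(u+id,x),$$

where each $\varphi_i$ has degree at most $D$ and depends linearly on $\varphi$. For a walk $p$ of level $j$, define $\langle\varphi\rangle_p=\sum_{i=0}^D\langle\varphi_i\rangle_{p_i}$. For the walk $(u)$ of level $0$, the value is $\varphi(u,0)$.

By induction, $\langle\varphi\rangle_p$ is separable and linear in $\varphi$, and it preserves constants. It equals $\varphi(u,X)$ on an honest walk starting at $u$.

To bound its terms, let $\|\varphi\|$ be the sum of the absolute values of the monomials of $\varphi$ at the point $(U_0,2^N)$. Since $g_jU_0\le2^N$, we have $\|\varphi_i\|=O(\|\varphi\|)$. So every term has magnitude at most $2^{O(m)}\|\varphi\|$.

**Lemma 5** *For a walk $p$ of level $m$ and a real $y$, let $Q=(X-y)^2+P$. Then $|\langle(x-y)^b\rangle_p|\le2^{O(m)}Q^{b/2}$ for all $b\le D$.*

**Proof.** We prove that, for a constant $\Gamma$, all walks of level $j$ and all $a+b\le D$ satisfy

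$$|\langle u^a(x-y)^b\rangle_p|\le\Gamma^jU_0^{a+b}Q^{b/2}.$$

This is clear for honest walks. For the others, Lemma 3(b) gives $g_j=O(\sqrt Q)$. Each $\varphi_i$ is a combination, with coefficients $O(1)$, of the polynomials

$$g_j^r\,u^{a+r}(x-y)^{b-r},\qquad 0\le r\le b.$$

We follow the two cases in the proof of Lemma 3.

In Case 1 the walk $p_i$ is honest, and $|X_i-y|\le|X-y|+g_jU_0=O(U_0\sqrt Q)$. So each of these polynomials contributes $O(U_0^{a+b}Q^{b/2})$.

In Case 2 the numbers $P_i$, $(X_i-\bar X)^2$ and $g_j^2\theta^2$ are all $O(T)=O(P)$. Thus $(X_i-y)^2+P_i=O(Q)$. By induction each polynomial contributes $O(\Gamma^{j-1}U_0^{a+b}Q^{b/2})$.

There are $O(1)$ contributions, so a large enough $\Gamma$ works. □

## 4 Turnstiles

We next represent walks by increasing sequences of points, and add small penalties that check a formula.

A *chart* is a finite set of points with distinct abscissae and distinct ordinates, each carrying an affine function of a parameter $\lambda$. A *chain* is a subset that increases in both coordinates. The *height* of the chart is the largest size of a chain, and chains of that size are *full*. We write $l_C$ for the sum of the functions along $C$. A full chain is *optimal at $\lambda$* if it minimizes $l_C(\lambda)$ among full chains.

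Two charts are put *in series* by placing the second northeast of the first. A full chain then consists of one full chain from each. Charts of equal height are put *in parallel* by placing each southeast of the previous one. A full chain is then a full chain of one of them.

**Lemma 6** *Give each walk of level $m$ that starts at $0$ a cost consisting of a separable function, with terms affine in $\lambda$, plus a fixed nonnegative combination of squared differences of consecutive entries. There is a chart with $2^{O(m)}$ points, whose positions do not depend on the costs, in which every full chain represents such a walk. The function $l_C$ exceeds the cost of that walk by a nonnegative constant, and every walk has a full chain for which this constant is zero.*

**Proof.** Consider one step between consecutive entries. Its size ranges over an integer interval $[a,a+r]$, and its square has a coefficient $\alpha\ge0$. Replace the step by $r$ binary moves, its size being $a$ plus the number of ones. Charge $\alpha a^2$, plus $\alpha(2a+2i-1)$ if the $i$th move is a one. These charges are nondecreasing in $i$. So their total is at least $\alpha$ times the squared size, with equality when the ones come first.

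There are $S=2^{O(m)}$ moves in all. Let $z_t$ be the number of ones among the first $t$. Each entry of the walk is determined by a single $z_t$, and the charge of move $t$ is a multiple of $z_t-z_{t-1}$. The whole cost is therefore a sum of functions of the individual $z_t$.

Take the points $(t-z,z)$ for $0\le z\le t\le S$, and give each the function for $z_t=z$. Delete the points that put an entry outside its permitted range. In the coordinatewise order, the chains with $S+1$ points are exactly the move sequences of walks. A small perturbation $(a,b)\mapsto(a+\xi b,\,b+\xi a)$ with $\xi>0$ makes the coordinates distinct and preserves this order. □

Let $\psi$ be a formula over $\wedge,\vee,\neg$ with $\nu$ variables. Take the least $m$ for which the digits in (2) have at least $\nu$ bits, and assign a different one of these bits to each variable. Then $m=\Theta(\sqrt\nu)$ and $N=\nu+O(\sqrt\nu)$.

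**Theorem 7** *There is a constant $c$ with the following property. From $\psi$ we can construct an integer $M\ge2$ and a set of $q=|\psi|^{O(1)}2^{O(\sqrt\nu)}$ points, with $q\ge\max(M,2^m)$. Let $F(\lambda)=-\lambda^2+f(\lambda)$, where $f(\lambda)=\sum_{b=0}^Df_b\lambda^b$ has rational coefficients and*

$$|f_b|\le2^{(2-b)N}\quad(b\le1),\qquad|f_b|\le q^{-c}\,2^{(2-b)N}\quad(b\ge2).\tag{5}$$

*Then the points can be given functions, with slopes of magnitude at most $q^{O(1)}2^N$ and constant terms of magnitude at most $q^{O(1)}4^N$, such that the following hold for $\Delta_C(\lambda)=l_C'-F'(\lambda)$.*

*(i) Every full chain has $l_C\ge F$ on $[-2^N,2^N]$ and $\Delta_C(-2^N)\le0$.*

*(ii) If $C$ is optimal at $\lambda\in[0,2^N-1)$, then $l_C(\lambda)\le F(\lambda)+1$.*

*(iii) If $\psi$ is unsatisfiable and $C$ is optimal at $\lambda\in[-2^N,2^N-1)$, then $\Delta_C(\lambda)\le1-0.9/M$.*

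*(iv) If $\psi$ is satisfiable, then some $C$ is optimal at some $\lambda\in[0,2^{N-3}]$ with $\Delta_C(\lambda)\ge1-0.1/M$.*

*The construction takes time polynomial in $|\psi|$, $q$ and the length of $f$.*

**Proof.** *The formula.* By Spira's theorem [13], we can compute in polynomial time an equivalent formula of depth $O(\log|\psi|)$. Push its negations to the leaves, and take its conjunction with one extra *parity leaf*. By duplicating subformulas, make it a complete binary tree of polynomial size whose levels alternate between $\wedge$ and $\vee$.

A *selection* starts at the root and keeps both children of each $\wedge$ and one child of each $\vee$. All selections reach the same number $M$ of leaves.

A parity leaf *rejects* the odd integers. A literal rejects the even integers whose bits make it false. This has two consequences:

- No leaf rejects two consecutive integers.
- Some selection has no leaf rejecting $x$ if and only if $x$ is even and its bits satisfy $\psi$.

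*The chart of a leaf.* Let $t_\lambda(x)=f(x)+f'(x)(\lambda-x)$. For an offset $o$ and a walk $p$ starting at $0$, put $V=o+X$ and define the cost

$$l(\lambda)=(Y+2oX+o^2)-2\lambda V+\langle t_\lambda(x+o)\rangle_p+\pi .$$

Here $\pi\in\{0,1/M\}$ is a penalty. On an honest walk it is charged exactly when the leaf rejects $V$. Such a penalty can be made to depend on $o$ and one entry of the walk. Indeed, $V$ has the parity of $o$, and $x_j$ is the entry $u_1$ of the first subwalk of level $j$.

By Lemma 4, we can apply Lemma 6 to each offset. The chart of the leaf consists of these $K^{m+1}$ charts in parallel. Each integer $V\in[0,2^N)$ comes from exactly one offset and honest walk, and then $l-\pi$ is the tangent to $F$ at $V$. All other walks have $P\ge K^2/(4D)\ge1$. All walks have $V\ge0$.

*The whole chart.* Combine the charts of the leaves in series at $\wedge$ and in parallel at $\vee$, and divide all functions by $M$. A full chain follows a selection, and its function is the average of those of $M$ full chains, one in each leaf reached. If it is optimal, each of these is optimal in its own leaf. The bounds on $q$ and on the magnitudes follow from Lemma 4, the bound on the terms of $\langle\cdot\rangle_p$, and the proof of Lemma 6.

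*Two estimates.* For $|\lambda|\le2^N$, let $Q=(V-\lambda)^2+P$. Lemma 4 gives $Q\le2^{O(m)}4^N$. Taylor's formula gives

$$t_\lambda(x)=f(\lambda)+\sum_{b\ge2}\frac{1-b}{b!}f^{(b)}(\lambda)(x-\lambda)^b,\qquad f'(x)=f'(\lambda)+\sum_{b\ge2}\frac{f^{(b)}(\lambda)}{(b-1)!}(x-\lambda)^{b-1}.$$

By (5), $|f^{(b)}(\lambda)|=O(q^{-c}2^{(2-b)N})$ for $b\ge2$. The slope of $l$ is $-2V+\langle f'(x+o)\rangle_p$. Apply Lemma 5 with $y=\lambda-o$, and put $\eta=q^{-c/2}$. For large $c$ we obtain

$$|l(\lambda)-F(\lambda)-Q-\pi|\le\eta Q,\qquad|l'-F'(\lambda)-2(\lambda-V)|\le\eta\sqrt Q.\tag{6}$$

We also take $c$ large enough that $\eta\le1/(40M)$ and $\eta\sqrt Q\le2^N$. Since $V\ge0$, claim (i) follows from (6).

*Claim (ii).* Write $\lambda=x+r$, with $x$ an integer and $0\le r<1$. In every leaf, the integer nearest to $\lambda$ gives $l-F\le(1+\eta)/4+1/2$. This proves (ii). By (6) it also shows that an optimal walk of a leaf has $Q<1$. Such a walk is therefore honest, with $V\in\{x,x+1\}$.

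*Claim (iii).* First let $\lambda=x+r\ge0$ as above. By (6), a leaf can choose $x$ rather than $x+1$ only if

$$2r\le1+\pi(x+1)-\pi(x)+2\eta,\tag{7}$$

where $\pi(\cdot)$ is its penalty. If $i$ of the $M$ leaves on $C$ choose $x+1$, then $\Delta_C(\lambda)\le2r-2i/M+\eta$. There are three cases.

- If $i=M$, this is at most $\eta$.
- If $0<i<M$, then (7) gives $2r\le1+1/M+2\eta$. So $\Delta_C(\lambda)\le1-1/M+3\eta$.
- If $i=0$, some leaf on $C$ rejects $x$, because $\psi$ is unsatisfiable. That leaf does not reject $x+1$. So (7) gives $2r\le1-1/M+2\eta$, and the same bound follows.

Now let $\lambda<0$. Comparison with the honest walk for $V=0$ shows that an optimal walk of a leaf has $Q\le2\lambda^2+1$. By (6), $l'-F'(\lambda)\le-2|\lambda|+\eta(2|\lambda|+1)\le\eta$.

*Claim (iv).* Let $x$ have offset $0$ and encode a satisfying assignment. It is even and less than $2^N/K$. Take $\lambda=x+r$ with $2r=1-3\eta$. The tangent at $x$ has $l-F\le r^2+\eta$. Every walk other than the honest one for $x$ has $Q\ge(1-r)^2$, and hence

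$$l-F\ge(1-r)^2-\eta=r^2+2\eta.$$

Some selection has no leaf rejecting $x$. So the tangent at $x$ is the function of a full chain $C$, and it is the only optimal function at $\lambda$. Finally, $\Delta_C(\lambda)\ge2r-\eta=1-4\eta$. □

## 5 Skylines

It remains to turn a chart into a bus line. We treat both distances together. For $R\in[1/2,2/3]$, let $\kappa(R)=1$ for $L_1$ and $\kappa(R)=\sqrt{1-R^2}$ for $L_2$. Put

$$\sigma=-\kappa'(R),\qquad\rho=\frac R{\kappa-R}.$$

Then $0\le\sigma<1$ and $1\le\rho\le9$, and $\rho$ has a positive derivative in $R$. In the Euclidean case, $\sigma$ is the slope at which Snell's law tells a customer to approach a vertical road.

Take a chart with $q\ge4$ points and height $h$. Number its points from left to right, and let $r_i\in\{1,\dots,q\}$ be the rank of the $i$th ordinate. Set

$$W=\frac1{10},\qquad w=\frac1{30q},\qquad z=\frac w{30q},\qquad H=q+1.$$

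Suppose that point $i$ carries the function $a_i+b_i\rho$, with $|a_i|,|b_i|\le z$. Its *roof* is a small step down: two horizontal edges of length $w-a_i/2$, the first at height $r_i+z+b_i/2$ and the second at height $r_i$, joined by a vertical edge.

Place the roofs side by side in order, the last one ending at abscissa $W$. Their total width is less than $W$. The skyline $\mathcal N$ rises from height $0$ to the first roof, and joins consecutive roofs by vertical edges. After the last roof it rises to height $H$, follows a horizontal *top edge* of length $A>0$, and descends to $t=(W+A,0)$. It has $4q+3$ edges. The customer travels from $s=(0,0)$ to $t$.

For a full chain $C$, define

$$\begin{aligned}
J_0(R)&=\kappa\,(W-2hw)+R\,(2hw+2hz+2H+A),\\
J_C(R)&=J_0(R)+(\kappa-R)\sum_{i\in C}(a_i+b_i\rho).
\end{aligned}$$

**Lemma 8** *For $1/2\le R\le2/3$, we have $J(R)=\min\{W+A,\ \min_CJ_C(R)\}$, where $C$ ranges over the full chains. Each full chain gives a path of cost $J_C(R)$ on which the length ridden is $J_C'(R)$.*

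**Proof.** For a set $S$ of horizontal roof edges, let $\operatorname{len}(S)$ be their total length. Let $\operatorname{drop}(S)$ be the sum of the decreases in their heights, read from left to right. Define

$$\Phi(S)=\kappa W+R(2H+A)+(\kappa-R)\big(2\rho\operatorname{drop}(S)-\operatorname{len}(S)\big).$$

If $S$ consists of both edges of every roof of a full chain $C$, then $\Phi(S)=J_C(R)$.

*Upper bound.* Walking straight to $t$ costs $W+A$. Now consider two consecutive roofs of a full chain $C$. No roof between them has an intermediate rank, since $C$ cannot be extended. Hence one vertical edge between them spans the whole difference in height, which is at least $1$. Walk to that edge with slope $\sigma$, ride up, and walk to the next roof with slope $\sigma$. This is possible because $\sigma W<1$. Do the same from $s$ to the first roof of $C$, and from its last roof to the top edge. Ride along the roofs of $C$, the top edge and the final descent.

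Each horizontal unit of walking costs $1/\kappa$ and saves $R\sigma$ in fare, and $1/\kappa-R\sigma=\kappa$. So the path costs $\Phi(S)=J_C(R)$. The length ridden is

$$\operatorname{len}(S)+2\operatorname{drop}(S)+2H+A-\sigma\,(W-\operatorname{len}(S))=J_C'(R).$$

*Lower bound.* Suppose first that a path avoids the top edge. If it also avoids the roofs, it costs at least $W+A$. Otherwise it pays at least $R>W$ up to its last visit to a roof, and at least $A$ afterwards.

Suppose now that it meets the top edge. Except along horizontal edges of $\mathcal N$, a displacement $(dx,dy)$ costs at least $\kappa|dx|+R|dy|$. For walking in $L_2$ this is the Cauchy–Schwarz inequality. Let $S$ be the set of roof edges along which the path advances beyond its previous largest abscissa. It visits them from left to right, before it meets the top edge. So its vertical travel is at least $2H+2\operatorname{drop}(S)$. Its horizontal travel contributes at least $\kappa(W-\operatorname{len}(S))+R(\operatorname{len}(S)+A)$. Its cost is therefore at least $\Phi(S)$.

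It remains to minimize $2\rho\operatorname{drop}(S)-\operatorname{len}(S)$.

- If the roofs used by $S$ do not form a chain, then $\operatorname{drop}(S)\ge1/2$ and the value is positive.
- If they form a chain and $S$ has fewer than $2h$ edges, the value is at least $-2hw+w-hz$.
- Otherwise $S$ consists of all the edges of a full chain, and the value is at most $-2hw+28hz$.

Since $w\ge30hz$, the minimum occurs in the last case. □

**Theorem 9** *Fix $D$ as in Section 3, and either the $L_1$ or the $L_2$ distance. From a formula $\psi$ with $\nu$ variables we can construct, in $|\psi|^{O(1)}2^{O(\sqrt\nu)}$ time, a skyline with $k$ edges, one customer, and positive rationals $\beta$ and*

$$\varepsilon\ge2^{-\nu D/(D-1)}\,k^{-O(1)}.$$

*If $\psi$ is satisfiable, the optimal profit is at least $\beta$. Otherwise it is less than $(1-\varepsilon)\beta$. All coordinates have $O(\log^2k)$ bits.*

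**Proof.** A cost function of the form $B_0\ln R+\text{const}$ would give the constant profit $B_0$. We make the full chains follow the tangents of such a function over a short interval of prices.

*The target.* Take the point set of Theorem 7, which fixes $q$, $h$ and $M$. Let $R_0=3/5$, so that $\kappa(R_0)$ and $\rho_0=\rho(R_0)$ are rational. Choose $A$ so that $J_0(R_0)=W+A$, and put $B_0=R_0J_0'(R_0)$. Both $A$ and $B_0$ are within $1$ of $3H$. Define $J^*$ and $F^*$ by

$$J^*(R)=W+A+B_0\ln(R/R_0)=J_0(R)+(\kappa-R)F^*(\rho).$$

The function $F^*$ is a combination of three fixed analytic functions, with coefficients $O(q)$. Its derivatives up to order $D+1$ are therefore $O(q)$, and they are rational at $\rho_0$. At $R_0$, the function $J^*-J_0$ and its first derivative vanish, and its second derivative is $-\Theta(q)$. Hence $F^*(\rho_0)=F^{*\prime}(\rho_0)=0$, and $a=-F^{*\prime\prime}(\rho_0)/2=\Theta(q)$.

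For a large integer constant $c'$, let

$$\omega=q^{-c'}2^{-\lceil N/(D-1)\rceil},\qquad\delta=2^{-N}\omega,\qquad\lambda_0=2^{N-2},\qquad\rho=\rho_0+\delta(\lambda-\lambda_0).$$

Then $\omega^D\le q^{-c'}\delta$. We call the range $|\lambda|\le2^N$ the *window*. It lies within $1/2<R<2/3$.

Define $F(\lambda)$ so that $a\delta^2F(\lambda)$ is the Taylor polynomial of degree $D$ of $F^*$ at $\rho_0$. Then

$$F(\lambda)=-(\lambda-\lambda_0)^2+\sum_{b=3}^DO(\delta^{b-2})(\lambda-\lambda_0)^b.$$

The sum contributes $O(\omega2^{(2-b)N})$ to the coefficient of $\lambda^b$, so (5) holds for large $c'$.

Multiply the functions given by Theorem 7 by $a\delta^2$, and express them in terms of $\rho$. Their coefficients have magnitude at most $q^{O(1)}\omega$, which is at most $z$ for large $c'$. Build the corresponding skyline. All its coordinates have numerators and a common denominator bounded by $2^{O(N)}q^{O(1)}$, and $N=O(m^2)=O(\log^2k)$.

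*The profit of a chain.* Let $B_C(R)=RJ_C'(R)$ and $E(\rho)=a\delta^2l_C(\lambda)-F^*(\rho)$. Since $J_C=J^*+(\kappa-R)E$, we have

$$B_C(R)=B_0-R(1+\sigma)E(\rho)+R(\kappa-R)\rho'(R)\,E'(\rho).\tag{8}$$

In the window, the Taylor remainders of $F^*$ and of its derivative are $O(q\omega^D)$. Thus

$$\frac{E}{a\delta}=\delta\,(l_C-F)(\lambda)+O(q^{-c'}),\qquad\frac{E'}{a\delta}=\Delta_C(\lambda)+O(q^{-c'}).\tag{9}$$

Let $\mu>0$ be the value at $R_0$ of the factor multiplying $E'$ in (8). It is a rational constant, and in the window the factor equals $\mu(1+O(\omega))$. Since $M\le q$, we can make the errors $O(q^{-c'})$ smaller than any fixed fraction of $1/M$.

*Leaving the network.* By (9) and parts (i) and (ii) of Theorem 7, we have $\min_CJ_C=J^*+O(q^{-c'})a\delta$ at $\lambda=\lambda_0\pm1$. At these two points, $J^*-(W+A)=\pm\Theta(a\delta)$. Every $J_C$ is increasing. By Lemma 8, there is therefore a factor $R_1$, with $|\lambda(R_1)-\lambda_0|<1$, such that $J=\min_CJ_C$ on $[1/2,R_1]$ and $J(R_1)=W+A$.

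The function $J$ is nondecreasing and never exceeds $W+A$. So it is constant after $R_1$, and by (1) the profit is zero for $R>R_1$. For $1/2<R\le R_1$, Lemma 8 and (1) show that $B(R)$ is the largest $B_C(R)$ among the optimal chains.

*Satisfiable formulas.* The value of $\lambda$ in part (iv) corresponds to a factor below $R_1$. By (8), (9) and part (ii), the profit there is at least

$$\beta=B_0+\mu a\delta\,(1-0.2/M).$$

*Unsatisfiable formulas.* We show that the profit never exceeds

$$\beta'=B_0+\mu a\delta\,(1-0.8/M).$$

- For $R\le R_1$ in the window, this follows from (8), (9) and parts (i) and (iii).
- Suppose that $R>1/2$ lies to the left of the window. Each $B_C$ is increasing, because $J_C'\ge2H$ and $|J_C''|<1$. So $B_C(R)$ is at most its value at $\lambda=-2^N$. By (8), (9) and part (i), that value is at most $B_0+O(q^{-c'})a\delta\le\beta'$.
- For $R\le1/2$, we have $B(R)\le J(R)\le J(1/2)\le5H/2+1<B_0$.

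Finally, put $\varepsilon=\mu a\delta/(2M\beta)$. Then $\beta'<(1-\varepsilon)\beta$ and $\varepsilon=\Theta(\delta/M)$. The stated bound on $\varepsilon$ follows from $N=\nu+O(m)$ and $k\ge q\ge\max(M,2^m)$. □

**Theorem 10** *Consider skylines with $k$ edges, coordinates of $O(\log^2k)$ bits and one customer, under either the $L_1$ or the $L_2$ distance.*

*(a) Under ETH, no algorithm decides in $k^{o(\log k)}$ time whether the optimal profit reaches a given value. For $L_1$, the same holds for finding an optimal factor.*

*(b) Under SETH, there is no $\gamma<1$ for which a rational factor earning a fraction $1-\varepsilon$ of the optimum can be found in $k^{O(1)}\varepsilon^{-\gamma}$ time.*

*(c) Unconditionally, for $L_1$ the function $J$ can have $k^{\Omega(\log k)}$ linear pieces.*

**Proof.** For (a), apply Theorem 9 with $D=3$ to a 3-SAT formula. Then $k=2^{O(\sqrt\nu)}$, so $k^{o(\log k)}=2^{o(\nu)}$. For $L_1$, the profit of a given factor can be evaluated in polynomial time.

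For (b), we may assume $\gamma>0$. Choose $D$ so that $\gamma'=\gamma D/(D-1)<1$. Run the algorithm on the instance of Theorem 9, and let $R$ be its answer. The formula is satisfiable exactly when $B(R)\ge(1-\varepsilon)\beta$. This inequality fails unless $1/2<R<2/3$. In that range we can test it in polynomial time, by dynamic programming over chains with arithmetic in $\mathbb Q(\kappa)$. Satisfiability is thus decided in $|\psi|^{O(1)}2^{\gamma'\nu+O(\sqrt\nu)}$ time, contrary to SETH.

For (c), take a tautology of size $O(\nu)$ on $\nu$ variables. By the proof of Theorem 7(iv), each of its $2^\nu$ assignments gives a different tangent of $F$ that is the only optimal function at some factor below $R_1$. These give $2^\nu$ pieces of $J$, while $k=2^{O(\sqrt\nu)}$. □

For $L_1$, part (a) matches the exact algorithm of Theorem 2 up to the constant in the exponent, and part (b) matches the exponent of $1/\varepsilon$ in its approximation.

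The grid of Section 2 turns our $L_1$ instances into instances of the proportional toll problem of [5], with one commodity. Tolls above $1$ earn nothing, because the straight path from $s$ to $t$ is toll-free and already optimal. Both lower bounds therefore hold for that problem as well.
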